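# An Exact Computational Threshold for Score-Corrected Plug-and-Play ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play ADMM can combine a learned prior with an analytical one by applying a score correction before the proximal step. For an ideal score and quadratic fidelity, Cui et al. (2026) proved that this scheme, S³-PnP, converges when $r_H(1+2\beta L)<1$. We determine how far this condition can be relaxed by *any* algorithm. Bounds on the fidelity spectrum and the score Jacobian define an explicit number $\Gamma$. If $\Gamma<1$, a single-loop method finds the fixed point at a dimension-free linear rate. If $\Gamma>1$, there are instances in dimension $N$ on which every randomized algorithm needs $e^{\Omega(N)}$ calls to a score of relative error $e^{-N}$ to reach a small constant relative accuracy. These instances use entrywise or singular-value soft thresholding at a large constant multiple of the noise level. Consequently, the condition of Cui et al. is the exact worst-case boundary of tractability in terms of $r_H$, $\beta$ and $L$. For log-concave priors, the boundary moves to $\beta L=2(1-r_H^2)$: S³-PnP contracts below it, and the lower bound applies above it.

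## 1 Introduction

Scientific image restoration benefits from both analytical priors, such as sparsity and low rank, and priors learned from data. S³-PnP (Cui et al., 2026) uses the two in a single ADMM iteration. With fidelity $f(A)=\frac12\langle A-Y,H(A-Y)\rangle$, $H\succ0$, and penalty $\rho>0$, its updates are

$$
\begin{aligned}
A^{k+1}&=\operatorname{prox}_{f/\rho}(V^k-U^k), & C^k&=A^{k+1}+U^k,\\
V^{k+1}&=\mathcal T\big(C^k+\beta d(C^k)\big), & U^{k+1}&=C^k-V^{k+1}.
\end{aligned}\tag{1}
$$

Here $\mathcal T$ is a firmly nonexpansive analytical map, $d$ is a score correction, and $\beta\in(0,1]$ is its gain. For an ideal $L$-Lipschitz correction, Theorem 1(i) of Cui et al. gives linear convergence when

$$
r_H(1+2\beta L)<1,\qquad r_H=\|(\rho I-H)(\rho I+H)^{-1}\|.\tag{2}
$$

Their controlled experiments converge well outside this region, which suggests that (2) is conservative. The structure of (1) suggests the same, since an ideal score and a proximal map are both gradient fields. One might therefore expect damping, or a different solver, to reach the same fixed points without (2).

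We identify exactly when this is possible in the worst case, for ideal scores and quadratic fidelity. Our contributions are:

- **An exponential lower bound.** We define a number $\Gamma$ from bounds on $H/\rho$ and $\nabla d$. Whenever $\Gamma>1$, finding an approximate fixed point can require exponentially many calls to an exponentially accurate score. This holds for sufficiently strong soft thresholding, with $Y$ drawn from the statistical model.
- **A matching algorithm.** Whenever $\Gamma<1$, the fixed point is unique and can be found at a dimension-free linear rate. This includes cases where (1) cycles.
- **Sharp conditions for S³-PnP.** Apart from the equality case, (2) cannot be weakened in terms of $r_H$, $\beta$ and $L$. For log-concave priors, the sharp condition is $\beta L<2(1-r_H^2)$.

## 2 Related Work

**Convergence of Plug-and-Play Methods.** Plug-and-play methods were introduced by Venkatakrishnan et al. (2013). Convergence is known under suitable conditions for denoisers with Lipschitz residuals (Ryu et al., 2019), proximal denoisers (Hurault et al., 2022), MMSE denoisers (Park et al., 2023) and corrected score denoisers (Shrestha & Fu, 2026). Tight constants for compositions of averaged maps appear in Huang et al. (2020) and Giselsson & Moursi (2021). Our disc estimates use the planar geometry behind scaled relative graphs (Ryu et al., 2022). These works study particular iterations or operators. Our lower bound concerns the fixed point itself and applies to every solver.

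**Query Complexity of Fixed Points.** Hirsch et al. (1989) proved exponential lower bounds for Brouwer fixed points by hiding a long path. Rubinstein (2016) obtained constant accuracy in the Euclidean norm; see also Attias et al. (2025). Bernasconi et al. (2026) treat smooth maps whose derivative bounds grow polynomially with the dimension. Closest in spirit is the sharp transition for performative prediction of Anagnostides et al. (2026), whose query lower bound uses an arbitrary Lipschitz map as the unknown. In our setting the only unknown is the score of a Gaussian convolution, and $\mathcal T$ is prescribed. We adapt the path construction of Hirsch et al., the random-direction argument of Carmon et al. (2020), and the inner-product encoding of a vector field used by Daskalakis et al. (2021). The new steps are the threshold $\Gamma$ and an embedding into an ideal score that works for every $\Gamma>1$.

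## 3 Method

### 3.1 Fixed Points and the Tractable Region

**Statistical model.** Let $A_0\in\mathbb R^N$ have a prior $\pi$ with finite second moment, and let $Y=A_0+\sqrt\kappa\,\xi$ with independent $\xi\sim\mathcal N(0,I)$. If $p$ is the density of $Y$, the ideal correction is $d=\kappa\nabla\log p$. This is the model of Cui et al. with identity normalization. Write $G=I+\beta d$. Tweedie's identity gives

$$
G(C)=(1-\beta)C+\beta\,\mathbb E[A_0\mid Y=C],\qquad
\nabla G(C)=(1-\beta)I+\tfrac\beta\kappa\operatorname{Cov}(A_0\mid Y=C).\tag{3}
$$

An *instance class* is specified by $\beta$ and the bounds

$$
mI\preceq H/\rho\preceq MI,\qquad g_-I\preceq\nabla G\preceq g_+I,
$$

where $0<m<M$ and $1-\beta\le g_-<\min(1,g_+)$. Let $\mathbb D\subset\mathbb C$ be the closed disc with diameter $[g_-,g_+]$, and define

$$
\Gamma=\max_{u\in\mathbb D}\left[\Big(1-\frac{M+m}2\Big)\operatorname{Re}u+\frac{M-m}2\,|u|\right].\tag{4}
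$$

**Fixed-point residual.** Put $B=I-H/\rho$ and $C_Y(A)=BA+(I-B)Y$. Eliminating variables in (1) gives

$$
C^{k+1}=C^k+(I+H/\rho)^{-1}\big(C_Y(V^{k+1})-C^k\big),\qquad V^{k+1}=\mathcal T(G(C^k)).\tag{5}
$$

The fixed points of S³-PnP therefore correspond to the zeros of

$$
\operatorname{res}(A)=\|A-\mathcal T(G(C_Y(A)))\|.
$$

Moreover, $\operatorname{res}(V^{k+1})\le g_+(1+M)\|C^{k+1}-C^k\|$. The next lemma explains the role of $\Gamma$.

**Lemma 1.** *The map $F(A)=A-G(C_Y(A))$ is Lipschitz with constant $\ell=1+g_+\max(1,M)$, and*
$$\langle F(A)-F(A'),A-A'\rangle\ge(1-\Gamma)\|A-A'\|^2 .$$

See Appendix A.1 for the proof.

**A single-loop solver.** For $\Gamma\le1$, set $\theta=\min(1,1-\Gamma)/\ell^2$ and

$$
S_1=F(A)+W,\qquad S_2=A-\mathcal T(A+W),\qquad \mathcal S(A,W)=(S_1+S_2,\ \theta S_1-S_2).
$$

The zeros of $\mathcal S$ are the pairs $(A^\star,-F(A^\star))$ with $\operatorname{res}(A^\star)=0$. Evaluating $\mathcal S$ takes one score call and one call to $\mathcal T$.

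**Theorem 1.** *Let $\mathcal T$ be firmly nonexpansive, and let $D_0$ be the distance from $(A^0,W^0)$ to the zeros of $\mathcal S$.*

*(i) **Linear convergence.** If $\Gamma<1$, there is exactly one fixed point. The iteration*
$$(A^{k+1},W^{k+1})=(A^k,W^k)-\frac{\theta}{200\ell^2}\,\mathcal S(A^k,W^k)$$
*converges to the zero of $\mathcal S$, and $\operatorname{res}(A^k)\le5\ell D_0\big(1-\theta^2/(400\ell^2)\big)^{k/2}$.*

*(ii) **Critical case.** If $\Gamma=1$ and a fixed point exists, then $O(1+\ell^2D_0^2/\varepsilon^2)$ evaluations of $\mathcal S$ give residual at most $\varepsilon$.*

Appendix A.2 gives the proof.

### 3.2 An Exponential Lower Bound

We consider two standard analytical maps with threshold $\tau>0$. Each has finite displacement $b=\sup_Q\|\mathcal T(Q)-Q\|$.

- Entrywise soft thresholding, with $N$ even and $b=\tau\sqrt N$.
- Singular-value soft thresholding of $3k\times4k$ matrices, with $N=12k^2$ and $b=\tau\sqrt{3k}$.

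**Theorem 2.** *For every class with $\Gamma>1$ there are $c>0$ and $N_0$ with the following property. Let $\mathcal T$ be either map above, $N\ge N_0$, $\rho>0$ and $0<\kappa\le cb^2/N$. There exist a matrix $H$, a point $A^\circ$, and a random prior $\pi$ with an associated function $\tilde d$, such that the following hold when $Y$ is drawn from the model with prior $\pi$.*

*(i) **Valid instances.** Every realization belongs to the class and satisfies*
$$\sup_C\|\tilde d(C)-d(C)\|\le b\,e^{-cb^2/\kappa}\le b\,e^{-N}.$$
*If $g_+\le1$, then $\pi$ is log-concave.*

*(ii) **Nearby solutions.** With probability at least $1-e^{-cN}$, fixed points exist and all lie within distance $b$ of $A^\circ$.*

*(iii) **Hardness.** Suppose a randomized algorithm knows $Y,H,\rho,\beta,\kappa,\mathcal T,A^\circ$ and makes at most $e^{cN}$ adaptive calls to $\tilde d$. Its output satisfies $\operatorname{res}(A)\le cb$ with probability at most $e^{-cN}$.*

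*(iv) **Exact S³-PnP.** Suppose also that $\kappa/b^2$ is sufficiently small, depending on $N$. Run (5) with the exact correction $d$ from $C^0=C_Y(A^\circ)$. With probability at least $1-e^{-cN/2}$, each of its first $\lfloor e^{cN/2}\rfloor$ iterates $V^k$ has residual greater than $cb/2$.*

By (ii), the initialization $(A^\circ,0)$ has $D_0\le2b$. With the same initial distance and target accuracy, Theorem 1 needs only a constant number of calls when $\Gamma\le1$. The condition on $\kappa$ asks that $\tau$ exceed a constant multiple of the noise standard deviation, or of the typical noise operator norm in the matrix case.

**Source of the hardness.** Split the image into a block that thresholding retains and a block that it removes. Dual feedback, through the off-diagonal part of $B$, copies the first block into the second block of the score input. The score can read this copy, while thresholding discards the corresponding component of its output. What remains is a partial gradient, which need not be conservative. When $\Gamma>1$, the linear part of the fixed-point equation can be made nearly singular, so a small perturbation of the prior controls the solution. Appendix A.3 gives the proof.

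## 4 Consequences for S³-PnP

### 4.1 Sharp Stability Conditions

For log-concave priors, $p$ is log-concave, so $-I\preceq\nabla d\preceq0$. We may therefore assume $L\le1$ in that case.

**Corollary 1.** *Fix $r\in(0,1)$ and $L>0$, and consider instances with $r_H\le r$ and $L$-Lipschitz $d$. Set*

$$
\Lambda=\begin{cases}1+2\beta L&\text{for arbitrary priors},\\[2pt] \sqrt{2/(2-\beta L)}&\text{for log-concave priors, } L\le1.\end{cases}
$$

*If $r\Lambda<1$, the recursion (5) is a contraction with factor $(1+r\Lambda)/2$. If $r\Lambda=1$, Theorem 1(ii) applies. If $r\Lambda>1$, the lower bound of Theorem 2 holds within the stated family.*

The contraction for arbitrary priors is the result of Cui et al. The remaining statements show that it is optimal and give its log-concave counterpart.

In the log-concave case, hardness needs all three ingredients of (1). If $\beta=0$ or $\mathcal T=I$, the prior update is firmly nonexpansive and ADMM contracts for every $\rho$. If $H$ is a multiple of the identity, $F$ is strongly monotone.

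### 4.2 The Best Penalty

**Corollary 2.** *Let $\beta=1$ and $L\ge1$, and allow arbitrary priors with $L$-Lipschitz $d$. Suppose the spectrum of $H$ lies in $[H_-,H_+]$, where $0<H_-<H_+$. Then*

$$
\min_{\rho>0}\Gamma=(1+L)\left(\frac{H_+-H_-}{H_++H_-}\right)^2,
$$

*and the minimum is attained at $\rho=(H_-+H_+)/4$.*

Both corollaries are proved in Appendix A.4. With its best penalty, (2) permits $H_+/H_-<(1+1/L)^2$. Theorem 1 permits $H_+/H_-<(1+\sqrt{1+L})^2/L$. For $L=3$, the bound rises from $16/9$ to $3$. Above the new bound, every penalty has hard instances.

A change of solver can be necessary. Take $N=1$, $\mathcal T=I$, $\beta=\kappa=1$, $Y=0$, $H=2\rho$, and $\pi$ uniform on $\{\pm3\}$. Then $G(C)=3\tanh(3C)$, and (5) is $C\mapsto(2C-G(C))/3$. The positive root of $G(C)=5C$ gives a two-cycle. Yet the class $(m,M,g_-,g_+)=(2,3,0,9)$ has $\Gamma=3/8$.

### 4.3 Consistency with the Controlled Experiments

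The wide-spectrum experiment of Cui et al. has a Gaussian prior, $r_H=3/5$ and $L=5/7$. Condition (2) covers only $\beta<7/15$, although every tested gain in $[0,1]$ converges. Corollary 1 proves convergence on this whole interval, with contraction factor below $0.875$.

## 5 Conclusion

For ideal scores and quadratic fidelity, $\Gamma=1$ separates dimension-free computation of S³-PnP fixed points from exponential query complexity. The lower bound is a worst-case statement over fidelities and priors, and its constants are not optimized. For general algorithms it assumes finite score precision. Its hard region lies in the tails of the prior, where the regularizer has moved the ADMM state. Efficient guarantees beyond the threshold must therefore use more than spectral bounds and log-concavity.

## A Proofs

### A.1 Proof of Lemma 1

Averaging $\nabla G$ along a segment gives $G(C)-G(C')=\bar G(C-C')$, where $\bar G$ is symmetric with spectrum in $[g_-,g_+]$. For a unit vector $e$, put
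$$u=\langle\bar Ge,e\rangle+i\,\|\bar Ge-\langle\bar Ge,e\rangle e\|.$$
Then

$$
|u-s|=\|\bar Ge-se\|\quad\text{for all real }s.\tag{6}
$$

Taking $s=(g_-+g_+)/2$ shows that $u\in\mathbb D$. Since $\|B-(1-\frac{M+m}2)I\|\le\frac{M-m}2$,

$$
\langle\bar GBe,e\rangle=\langle Be,\bar Ge\rangle\le\Big(1-\frac{M+m}2\Big)\operatorname{Re}u+\frac{M-m}2|u|\le\Gamma.
$$

Both claims follow from $F(A)-F(A')=(I-\bar GB)(A-A')$ and $\|B\|\le\max(1,M)$. ∎

### A.2 Proof of Theorem 1

Let $a,w,z,v$ be the differences of $A$, $W$, $F(A)$ and $\mathcal T(A+W)$ between two points. Expanding gives

$$
\langle\Delta\mathcal S,(a,w)\rangle=\langle z,a\rangle+\|a-v\|^2+\langle v,a+w-v\rangle+\theta\langle z+w,w\rangle.
$$

The first term is at least $\theta\ell^2\|a\|^2$ by Lemma 1. The third is nonnegative by firm nonexpansiveness. The last is at least $\frac\theta2(\|w\|^2-\ell^2\|a\|^2)$. Hence $\mathcal S$ is monotone with modulus $\theta/2$.

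The maps $S_1$ and $S_2$ are $(\ell+1)$- and $3$-Lipschitz, so $\mathcal S$ is $10\ell$-Lipschitz. Nonexpansiveness of $\mathcal T$ gives $\operatorname{res}(A)\le\|S_1\|+\|S_2\|$.

For (i), the iteration with step $s=\theta/(200\ell^2)$ has squared Lipschitz constant at most $1-s\theta+100\ell^2s^2=1-\theta^2/(400\ell^2)$. Banach's theorem gives the claim.

For (ii), $\theta=0$ and $\operatorname{res}(A)\le3\|\mathcal S(A,W)\|$. Apply the extragradient method with step $s=1/(20\ell)$. For a monotone $10\ell$-Lipschitz map, each step decreases the squared distance to any zero by at least $s^2(1-100\ell^2s^2)\|\mathcal S(A^k,W^k)\|^2$ (Korpelevich, 1976). Summing over $k$ proves the claim. ∎

### A.3 Proof of Theorem 2

Write $N=2n$. Three lemmas supply a nearly singular linear system, a region where thresholding acts as a projection, and a hard vector field. We then encode that field in a prior. A $2\times2$ matrix acts blockwise on $\mathbb R^n\times\mathbb R^n$.

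**Lemma 2.** *If $\Gamma>1$, there are $\lambda\in(g_-,1)$, $g'\in(\lambda,g_+)$ and $\nu>0$ with the following property. For each $\eta\in(0,1-\lambda]$ there are symmetric $2\times2$ matrices with $\lambda I\preceq G_0\preceq g'I$ and $mI\preceq I-B\preceq MI$, such that $|B_{12}|\ge\nu$, $\|B^{-1}\|\le1/\nu$, and*

$$
G_0B=\begin{pmatrix}1-\eta&-h\\ h&1-\eta-\nu'\end{pmatrix}\qquad\text{for some }h\in\mathbb R,\ \nu'\ge\nu.\tag{7}
$$

*Proof.* The function in (4) is convex, so it has a maximizer $u\ne0$ on $\partial\mathbb D$. Identify $\mathbb C$ with $\mathbb R^2$ and let $e=(1,0)$. Every unit vector is the image of $e$ under a reflection. Hence there is a symmetric matrix with eigenvalues $g_\pm$ mapping $e$ to $u$. Likewise, there is one with eigenvalues $1-M,1-m$ mapping $e$ to $(1-\frac{M+m}2)e+\frac{M-m}2\frac u{|u|}$. These two images have inner product $\Gamma>1$.

Perturb the two matrices to $G^{(s_1)}$ and $B$, where $G^{(s)}=\lambda I+svv^\top$ and $\|v\|=1$. We can arrange that:

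- $g_-<\lambda<1$, $s_1>0$, and $g':=\lambda+s_1<g_+$;
- $B$ satisfies the spectral bounds, has nonzero trace and determinant, and does not commute with $vv^\top$;
- the symmetric part $\Sigma_s$ of $G^{(s)}B$ has top eigenvalue greater than $1$ at $s=s_1$.

At $s=0$ the top eigenvalue is less than $\lambda$. It therefore equals $1-\eta$ at some $s\in[s_0,s_1]$, where $s_0>0$ is independent of $\eta$. Put $G_0=G^{(s)}$.

In an eigenbasis of $B$, the off-diagonal entry of $\Sigma_s$ is $\frac s2(\operatorname{tr}B)v_1v_2\ne0$. Thus $\Sigma_s$ has distinct eigenvalues and shares no eigenvector with $B$. Passing to an eigenbasis of $\Sigma_s$ gives the form (7), with $\nu'>0$ and $B_{12}\neq0$. Compactness of $[s_0,s_1]$ gives a uniform $\nu$. ∎

**Lemma 3.** *For either thresholding map, there is a splitting of the coordinates into two blocks of size $n$, and a set $\mathcal Z$ containing at least half of $\{\pm n^{-1/2}\}^n$, with the following property. Let $\mathcal K=\operatorname{conv}(\mathcal Z\cup-\mathcal Z)$. For each $\varepsilon>0$ there is $Q^\circ$ with $\|Q^\circ-\mathcal T(Q^\circ)\|\ge b/2$ and*

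$$
\|\mathcal T(Q^\circ+(v,w))-\mathcal T(Q^\circ)-(v,0)\|\le\varepsilon\qquad(v,w\in c_0b\,\mathcal K),
$$

*where $c_0>0$ is an absolute constant.*

*Proof.* For entrywise thresholding, take all sign vectors, $Q^\circ=(2\tau\mathbf 1,0)$ and $c_0\le1/\sqrt2$. The error is zero.

For matrices, let the second block be the lower right $2k\times3k$ submatrix. Let $\mathcal Z$ consist of the normalized sign matrices of that shape with operator norm at most $C_*/\sqrt k$. For an absolute $C_*$, this includes at least half of them (Vershynin, 2018, Theorem 4.4.5). For small $c_0$, every $w\in c_0b\mathcal K$ has $\|w\|_{\rm op}\le\tau$.

We have $\mathcal T=I-\Pi$, where $\Pi$ projects onto $\{\|X\|_{\rm op}\le\tau\}$. Put $E=\operatorname{diag}(I_k,0)$ and $Q^\circ=sE$ with $s>\tau$. Then $\Pi(Q^\circ)=\tau E$ has norm $b/\sqrt3$.

The point $\Pi(sE+\Delta)$ minimizes $\frac12\|X-\Delta\|^2-s\langle E,X\rangle$ over the ball. As $s\to\infty$, every limit point maximizes $\langle E,X\rangle$ and is nearest to $\Delta$ among the maximizers. The maximizers are $\operatorname{diag}(\tau I_k,X_2)$ with $\|X_2\|_{\rm op}\le\tau$. For $\Delta=(v,w)$, the limit is therefore $\tau E+(0,w)$. Convergence is uniform on compact sets because $\Pi$ is nonexpansive. Take $s$ large. ∎

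**Lemma 4.** *There is an absolute $\varrho>0$ such that, for large $n$, there is a random smooth map $\psi:\mathbb R^n\to49\mathcal K$ with these properties.*

*(a) It vanishes outside the ball of radius $2$. Its first two derivatives are bounded in operator norm by an absolute constant.*

*(b) Suppose an algorithm makes $q=\lfloor e^{n/2000}\rfloor$ queries, each revealing $\psi$ on a ball of radius $\varrho$. It outputs a point with $\|\psi(a)-a\|<\varrho$ with probability at most $e^{-n/2000}$.*

*Proof.* **Constructing a path.** Let $J=4q+4$, and draw $z_1,\dots,z_J$ independently and uniformly from $\mathcal Z$. Let $\mathcal E$ be the event that $|\langle z_i,z_j\rangle|\le1/12$ for all $i\ne j$. Off $\mathcal E$, set $\psi=0$.

Define a polygon in sequence space by $P(t)=te_1$ for $t\le1$, and $P(j+s)=(1-s)e_j+se_{j+1}$ for $j\ge1$ and $s\in[0,1]$. Let $\bar P$ be its convolution with a fixed smooth, even probability density supported in $[-\frac14,\frac14]$. Put

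$$
\gamma(t)=\sum_j\bar P_j(t)z_j,\qquad -2\le t\le J-1.
$$

Then $\gamma(t)=tz_1$ for $t\le\frac34$, $\gamma(t)\in\mathcal K$ for $t\ge-1$, and $\gamma'(t)\in2\mathcal K$. Each derivative of $\gamma$ is bounded by an absolute constant.

The tail sums $\sum_{j\ge k}\bar P_j(t)$ are nondecreasing in $t$ and add up to $t$. At most three of them vary on an interval of length one. Hence $\|\bar P(t)-\bar P(t')\|_1\ge\frac13\min(1,|t-t'|)$. The first tail sum also gives $\|\bar P(t)+s\bar P'(t)\|_1\ge\frac12$ for $t\ge\frac12$ and $s\ge0$.

These vectors have at most six nonzero entries. On $\mathcal E$, any such vector $x$ satisfies
$$\Big\|\sum_j x_jz_j\Big\|^2\ge\|x\|_2^2-\tfrac1{12}\|x\|_1^2\ge\tfrac1{16}\|x\|_1^2.$$
Therefore

$$
\|\gamma(t)-\gamma(t')\|\ge\tfrac1{12}\min(1,|t-t'|),\qquad
\|\gamma(t)+s\gamma'(t)\|\ge\tfrac18\quad(t\ge\tfrac12,\ s\ge0).\tag{8}
$$

In particular, $\|\gamma'\|\ge1/12$.

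**Constructing the field.** Consider the open tube of radius $5\varrho$ around $\gamma([-\frac32,J-\frac32])$. For $a$ in the tube, (8) confines all parameters with $\|\gamma(t)-a\|<5\varrho$ to an interval of length $120\varrho$. For a small absolute $\varrho\le10^{-3}$, on this interval

$$
\frac{d^2}{dt^2}\,\tfrac12\|\gamma(t)-a\|^2=\|\gamma'\|^2+\langle\gamma-a,\gamma''\rangle\ge\tfrac1{200}.
$$

The nearest parameter $t=t(a)$ is thus unique and interior. By the implicit function theorem it is smooth, with $\nabla t=\gamma'/(\|\gamma'\|^2+\langle\gamma-a,\gamma''\rangle)$. This formula bounds its first two derivatives by absolute constants.

Write $w=a-\gamma(t)$, $s=\|w\|/\varrho$, and $u=\gamma'(t)/\|\gamma'(t)\|\in24\mathcal K$. Note that $w\perp u$. Choose smooth cutoffs as follows:

- $\alpha$ takes values in $[-2,1]$. It equals $1$ on $[0,1]$ and $-2$ on $[2,3]$, is nonpositive on $[3,4]$, and vanishes beyond $4$.
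- $\vartheta$ takes values in $[0,1]$. It equals $1$ on $[0,2]$ and vanishes beyond $3$.
- $\omega$ takes values in $[0,1]$. It equals $1$ on $[-\frac12,J-3]$ and vanishes outside $[-1,J-2]$, with transition profiles independent of $J$.

Set
$$\psi(a)=\omega(t)\,[\alpha(s)u+\vartheta(s)\gamma(t)]$$
in the tube, and $\psi=0$ elsewhere. The cutoffs $\alpha,\vartheta$ are constant near $s=0$, and the support is a compact subset of the tube. Hence $\psi$ is smooth, takes values in $49\mathcal K$, and satisfies (a).

**Locating approximate fixed points.** We claim that $\|\psi(a)-a\|\ge\varrho$ unless $a$ is in the tube and $t>J-3$. Outside the tube, $\|a\|\ge5\varrho$ because $\gamma(0)=0$.

For $t\le\frac12$, the component of $\psi(a)-a$ orthogonal to $z_1$ is $-w$, which settles $s\ge1$. If $s<1$, the component along $z_1$ is $\omega-(1-\omega)t\ge\frac12$.

For $\frac12\le t\le J-3$, there are three cases:

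- If $s\le2$, then $\psi(a)-a=\alpha u-w$, and either $\alpha=1$ or $\|w\|\ge\varrho$.
- If $2\le s\le3$, then $\|\psi(a)-a\|=\|2u+(1-\vartheta)\gamma+w\|\ge1-3\varrho$.
- If $s\ge3$, then $\|\psi(a)-a\|=\|\gamma+|\alpha|u+w\|\ge\frac18-5\varrho$ by (8).

**Bounding the progress of an algorithm.** Let $\psi_k$ be the same construction using only $z_1,\dots,z_k$. Call $y$ *$k$-blind* if $\|y\|>2$, or if $\langle y,z_j\rangle<\frac18$ for all $j>k$.

For $t\ge k+1$, a nearest integer $j$ satisfies $j>k$ and $\bar P_j(t)\ge\frac14$. Thus $\langle\gamma(t),z_j\rangle\ge\frac14-\frac1{12}=\frac16$ on $\mathcal E$. A $k$-blind point is therefore more than $6\varrho$ from $\gamma([k+1,J-1])$. For $k+4\le J$, it follows that $\psi=\psi_{k+4}$ on the ball of radius $\varrho$ around it.

Fix the algorithm's randomness, and simulate it by answering query $i$ with $\psi_{4i}$. Treat its output as query $q+1$. Query $i$ then depends only on $z_1,\dots,z_{4(i-1)}$. For fixed $y\ne0$, Hoeffding's inequality gives
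$$\Pr(\langle y,z_j\rangle\ge s\|y\|)\le2e^{-ns^2/2},$$
where the factor $2$ accounts for conditioning on $\mathcal Z$.

By a union bound, $\mathcal E$ holds and every query $i$ is $4(i-1)$-blind, except with probability $3J^2e^{-n/512}\le e^{-n/2000}$. On this event the simulated and true runs agree, by induction on $i$. The output is $(J-4)$-blind, so it satisfies $\|\psi(a)-a\|\ge\varrho$. ∎

We now prove the theorem. Its statement is invariant under a common rescaling of images, $\tau$ and $\sqrt\kappa$, so we may choose $b$. We first take $\eta$ small, then $b$ large, and finally $c$ small and $N_0$ large. All four choices depend only on the class. Constants in $O(\cdot)$ are independent of $\eta,b,N,\kappa$ and $\psi$.

**Step 1: Encoding the field in a gradient.** Take $G_0,B$ from Lemma 2, and set $H=\rho(I-B)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $Z=(Z_1,Z_2)$, define

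$$
y=Z_2/B_{12},\qquad x=Z_1-B_{11}y,\qquad \zeta(Z)=\chi(\|x\|^2)\,\langle x,\psi(y)\rangle.
$$

By Lemma 4(a), there is $1\le K=O(1)$ such that $|\zeta|,\|\nabla\zeta\|,\|\nabla^2\zeta\|\le K$, and $\zeta=0$ for $\|Z\|>K$. Put $R=3K\max(1,M)$ and $\chi_\eta(Z)=\chi(\eta^2\log(\|Z\|/R))$, with $\chi_\eta(0)=1$. Define

$$
G_Z=(1-\chi_\eta(Z))\lambda I+\chi_\eta(Z)G_0,\qquad \varphi(Z)=\tfrac12\langle Z,G_ZZ\rangle+\eta\zeta(Z).
$$

Since $\|Z\|\|\nabla\chi_\eta\|+\|Z\|^2\|\nabla^2\chi_\eta\|=O(\eta^2)$,

$$
\nabla\varphi(Z)=G_ZZ+\eta\nabla\zeta(Z)+O(\eta^2\|Z\|),\qquad\nabla^2\varphi(Z)=G_Z+O(\eta).
$$

For $\|Z\|\le R$ we have exactly $\nabla\varphi=G_0Z+\eta\nabla\zeta$. For $\|Z\|\ge R':=Re^{2/\eta^2}$ we have $\varphi=\frac\lambda2\|Z\|^2$.

Let $g_1=(g_-+\lambda)/2$ and $g_2=(g'+g_+)/2$. For small $\eta$, we get $g_1I\preceq\nabla^2\varphi\preceq g_2I$. Using (7) and $\lambda B\preceq(1-\eta)I$, we also get

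$$
\langle V,\nabla\varphi(BV)\rangle\le(1-\eta/2)\|V\|^2+\eta K\|V\|.\tag{9}
$$

**Step 2: Decoding an approximate fixed point.** Take $b$ large enough that $c_0b\ge49\max(1,|h|)$; note that $h=O(1)$. Take $Q^\circ$ from Lemma 3 with $\varepsilon=\eta^2$. Put $A^\circ=\mathcal T(Q^\circ)$ and $\mathcal T_0(Q)=\mathcal T(Q^\circ+Q)-A^\circ$. This map is firmly nonexpansive and fixes $0$. We claim that

$$
V=\mathcal T_0(Q),\quad\|Q-\nabla\varphi(BV)\|\le\eta^2
\quad\Longrightarrow\quad
\|V\|\le3K,\quad\|\psi(V_1)-V_1\|=O(\eta^{1/4}).\tag{10}
$$

Firm nonexpansiveness gives $\|V\|^2\le\langle V,Q\rangle$. By (9), $\|V\|\le2K+2\eta\le3K$. Thus $\|BV\|\le R$, and the exact formula for $\nabla\varphi$ applies. The same inequality and (7) now give
$$\nu\|V_2\|^2\le(\eta K+\eta^2)\|V\|=O(\eta).$$

At $Z=BV$ we therefore have $x=O(\sqrt\eta)$ and $y=V_1+O(\sqrt\eta)$. In particular $\|x\|<1$, so $\nabla\zeta(BV)=(\psi(y),w)$ for some $\|w\|\le K$. Compare $(Q,V)$ with

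$$
V'=(\psi(y),0),\qquad Q'=G_0BV'+\eta V'=(\psi(y),h\psi(y)).
$$

Lemma 3 gives $\|\mathcal T_0(Q')-V'\|\le\eta^2$. Also, $Q-Q'=G_0B(V-V')+\eta(0,w)+O(\eta^2)$. All four vectors have norm $O(1)$, so firm nonexpansiveness yields

$$
\begin{aligned}
\|V-V'\|^2&\le\langle V-V',Q-Q'\rangle+O(\eta^2)\\
&\le(1-\eta)\|V-V'\|^2+\eta K\|V_2\|+O(\eta^2).
\end{aligned}
$$

Hence $\|V_1-\psi(y)\|^2=O(\sqrt\eta)$. Since $\psi$ is $O(1)$-Lipschitz, (10) follows.

**Step 3: Constructing the prior.** Set

$$
Y^\circ=A^\circ+(I-\lambda B)^{-1}(Q^\circ-A^\circ),\qquad C^\circ=BA^\circ+(I-B)Y^\circ,
$$

$$
\Phi(C)=\frac1\beta\Big[\langle Q^\circ,C\rangle+\varphi(C-C^\circ)-\frac{1-\beta}2\|C\|^2\Big].
$$

Then $a_1I\preceq\nabla^2\Phi\preceq a_2I$, where $a_i=(g_i-1+\beta)/\beta>0$. With $\Phi^*$ the convex conjugate, define

$$
\pi(X)\propto e^{-\mathcal V(X)/\kappa},\qquad\mathcal V(X)=\Phi^*(X)-\tfrac12\|X\|^2.
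$$

We check that this density is integrable. Write $\Phi=\Phi_0+\Xi$, where $\Phi_0$ is obtained by replacing $\varphi$ with $\frac\lambda2\|\cdot\|^2$. Its Hessian is $a_0I$, with $a_0=(\lambda-1+\beta)/\beta\in(0,1)$. Since $Y^\circ-C^\circ=B(Y^\circ-A^\circ)$, the definitions give

$$
\nabla\Phi_0(Y^\circ)=Y^\circ,\qquad\|Y^\circ-C^\circ\|\ge\frac{\nu b}{2(1+M)}.
$$

The remainder $\Xi$ is supported within distance $R'$ of $C^\circ$, and is bounded independently of $b$, $N$ and $\psi$. For large $b$, it vanishes within distance $1$ of $Y^\circ$ and satisfies $|\Xi(C)|\le\frac{1-a_0}4\|C-Y^\circ\|^2$ everywhere. With $a'=(1+a_0)/2<1$, we obtain

$$
\tfrac{a_1}2\|C-Y^\circ\|^2\le\Phi(C)-\Phi(Y^\circ)-\langle Y^\circ,C-Y^\circ\rangle\le\tfrac{a'}2\|C-Y^\circ\|^2.
$$

Taking conjugates gives

$$
\tfrac12\big(\tfrac1{a'}-1\big)\|X-Y^\circ\|^2\le\mathcal V(X)-\mathcal V(Y^\circ)\le\tfrac12\big(\tfrac1{a_1}-1\big)\|X-Y^\circ\|^2.\tag{11}
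$$

Thus $\pi$ is a probability density with all moments finite. If $g_+\le1$, then $a_2<1$, so $\mathcal V$ is convex.

The posterior given $Y=C$ is proportional to $\exp(-[\Phi^*(X)-\langle X,C\rangle]/\kappa)$, and its mode is $\nabla\Phi(C)$. For a density $e^{-\mathcal W}$ with $\mu I\preceq\nabla^2\mathcal W\preceq\mu'I$, the Cramér–Rao and Brascamp–Lieb (1976) inequalities give $I/\mu'\preceq\operatorname{Cov}\preceq I/\mu$. The posterior covariance therefore lies between $\kappa a_1I$ and $\kappa a_2I$. By (3), $g_1I\preceq\nabla G\preceq g_2I$, so the instance belongs to the class.

**Step 4: Localizing the score and the observation.** Put $\delta=\eta^3$. Suppose $X$ has density proportional to $e^{-\mathcal W/\kappa}$, where
$$\mu\|X-X_0\|^2\le\mathcal W(X)-\mathcal W(X_0)\le\mu'\|X-X_0\|^2,\qquad\mu>0.$$
Comparing Gaussian integrals gives $\mathbb E\,e^{\mu\|X-X_0\|^2/(2\kappa)}\le(2\mu'/\mu)^{N/2}$. For small $\kappa$ and $s>\delta$, we have $1+s\le e^{\mu s^2/(2\kappa)}e^{-\mu\delta^2/(4\kappa)}$. Hence, for some $c_1=c_1(\mu,\mu',\delta)>0$,

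$$
\mathbb E\big[(1+\|X-X_0\|)\,\mathbf 1_{\{\|X-X_0\|>\delta\}}\big]\le e^{-c_1/\kappa}\qquad\text{whenever }\kappa\le c_1/N.\tag{12}
$$

Choose one $c_1$ valid for all the posteriors, for $\pi$ by (11), and for the noise. Assume $\kappa\le c_1/N$ from now on.

Let $\tilde D(C)$ be the posterior mean conditioned on $\|X-\nabla\Phi(C)\|\le\delta$, and set $\tilde d(C)=\tilde D(C)-C$. By (12),

$$
\|\tilde d(C)-d(C)\|\le e^{-c_1/\kappa}.\tag{13}
$$

Also $\|\tilde D(C)-\nabla\Phi(C)\|\le\delta$. For large $N$, it follows that

$$
\|G(C)-Q^\circ-\nabla\varphi(C-C^\circ)\|\le2\delta.\tag{14}
$$

If $\|X-\nabla\Phi(C)\|\le\delta$, the maximizer defining $\Phi^*(X)$ lies within $\delta/a_1$ of $C$. So $\tilde d(C)$ depends only on $\Phi$ on that ball, and hence only on $\psi$ on a known ball of radius $\delta/(a_1\nu)\le\varrho$. One query of Lemma 4 therefore simulates one call to $\tilde d$.

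The same argument at $Y^\circ$, where $\Xi$ vanishes, shows that $\pi$ conditioned on $\|X-Y^\circ\|\le\delta$ does not depend on $\psi$. By (12), $Y$ can be coupled with an observation $Y'$ independent of $\psi$ so that

$$
\Pr(Y\ne Y')\le e^{-N},\qquad\Pr(\|Y-Y^\circ\|>2\delta)\le2e^{-N}.\tag{15}
$$

**Step 5: Completing the reduction.** Take $b\ge3K$ and $c\le\min(c_1/b^2,\ \delta/b,\ 1/5000)$. Step 3 and (13) prove (i).

Suppose $\|Y-Y^\circ\|\le2\delta$. By (14), uniformly in $X$,

$$
Q(X):=G(C_Y(A^\circ+X))-Q^\circ=\nabla\varphi(BX)+O(\delta).
$$

If $X=s\,\mathcal T_0(Q(X))$ for some $s\in(0,1]$, firm nonexpansiveness gives $\|X\|^2\le s\langle X,Q(X)\rangle\le\langle X,Q(X)\rangle$. By (9), $\|X\|\le3K$. Schaefer's theorem states that a continuous map on $\mathbb R^N$ has a fixed point whenever the solutions of this family of equations are bounded. A fixed point therefore exists, and all fixed points lie within $3K\le b$ of $A^\circ$. Together with (15), this proves (ii).

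Now suppose also that $\operatorname{res}(A^\circ+X)\le\delta$, and put $V=\mathcal T_0(Q(X))$. Then $\|V-X\|\le\delta$, so $\|Q(X)-\nabla\varphi(BV)\|=O(\eta^3)\le\eta^2$. By (10),

$$
\|\psi(X_1)-X_1\|=O(\eta^{1/4})<\varrho.
$$

Running the algorithm on $Y'$ and returning $X_1$ gives an algorithm for the problem in Lemma 4. By that lemma and (15), the success probability is at most $e^{-N/4000}+3e^{-N}\le e^{-cN}$. This proves (iii).

For (iv), first run (5) with $\tilde d$. Apply (iii) to each of the first $\lfloor e^{cN/2}\rfloor$ iterates and take a union bound. With probability at least $1-e^{-cN/2}$, all their residuals exceed $cb$. The exact recursion and $\operatorname{res}$ have Lipschitz constants depending only on the class. By (13), over this fixed number of steps the exact and approximate runs become uniformly close as $\kappa\to0$. For small enough $\kappa$, their residuals differ by less than $cb/2$. ∎

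### A.4 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** The condition $r_H\le r$ corresponds to $m=1/M=(1-r)/(1+r)$. Arbitrary priors correspond to $g_-=1-\beta\min(1,L)$ and $g_+=1+\beta L$. Log-concave priors lie in the class $g_-=1-\beta L$, $g_+=1$. The hard priors of this class are log-concave by Theorem 2(i).

In both cases,
$$\Lambda=\max_{u\in\mathbb D}\,(|u|+|u-1|).$$
In the first case, $|u|\le1+\beta L$ and $|u-1|\le\beta L$, with equality at $u=g_+$. In the second, put $l=\beta L$. By convexity it suffices to consider $u\in\partial\mathbb D$, where $|u-1|=ls$ and $|u|^2=1-l(2-l)s^2$ for some $s\in[0,1]$. Cauchy–Schwarz gives

$$
\sqrt{1-l(2-l)s^2}+ls\le\sqrt{1+\frac l{2-l}}=\sqrt{\frac2{2-l}},
$$

with equality at $s^2=1/(2(2-l))$.

Let $\Gamma(u)$ denote the bracket in (4). Substituting $m$ and $M$ gives

$$
(1-r^2)(\Gamma(u)-1)=\big(r|u|+r|u-1|-1\big)\big(1-r|u|+r|u-1|\big).
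$$

The second factor is at least $1-r>0$. Hence $\Gamma-1$ and $r\Lambda-1$ have the same sign, and Theorems 1 and 2 apply as stated.

It remains to prove contraction. Up to an additive constant, (5) is the map
$$\tfrac12\big[I+(\rho I-H)(\rho I+H)^{-1}(2\mathcal T\circ G-I)\big].$$
Following Cui et al., write $2\mathcal T\circ G-I=(2\mathcal T-I)\circ G+(G-I)$. The map $2\mathcal T-I$ is nonexpansive. By (6), the difference quotient of the sum at any two points is at most $|u|+|u-1|\le\Lambda$. This gives the factor $(1+r\Lambda)/2$. ∎

**Proof of Corollary 2.** Here $g_-=0$ and $g_+=1+L$. Put $\sigma=(H_+-H_-)/(H_++H_-)$ and $t=(H_++H_-)/(2\rho)$. On $\partial\mathbb D$, we have $|u|=g_+s$ and $\operatorname{Re}u=g_+s^2$ with $s\in[0,1]$. Thus

$$
\Gamma=(1+L)\max_{0\le s\le1}\big[s^2+ts(\sigma-s)\big].
$$

Taking $s=\sigma$ gives $\Gamma\ge(1+L)\sigma^2$ for every $\rho$. At $t=2$ the bracket is $2s\sigma-s^2\le\sigma^2$, so equality holds. ∎
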